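\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Off}{Off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}_d^{\mathcal{N}}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the tail bound for stochastic probing]{A short proof of the tail bound for stochastic probing of functions of sparse symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

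\begin{abstract}
Stochastic probing approximates the trace of a matrix function $f(A)$ by quadratic forms in random sign vectors, each supported on one color of a graph coloring. Frommer, Rinelli and Schweitzer obtained a tail bound for its error from a concentration inequality whose proof uses logarithmic Sobolev inequalities. We prove their theorem from first principles, with the constant $8$ replaced by $4$. The proof averages out one sign at a time and records the effect as a rank-one update of the matrix. It uses the inequality $\cosh s\leq e^{s^2/2}$, the expansion of two squares and Markov's inequality, and it needs no entropy, decoupling, Gaussian variables or diagonalization. We also give a short proof that the error grows at most like the square root of the dimension, without the sign assumption of the original polynomial approximation bound.
\end{abstract}

\maketitle

\section{Introduction}
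Log-determinants, graph entropies and many other quantities in scientific computing have the form
\[
\tr(f(A))=\sum_{i=1}^n [f(A)]_{ii},
\]
with a large, sparse, symmetric matrix $A\in\R^{n\times n}$. Usually one can afford only a small number of quadratic forms $\vec w^Tf(A)\vec w$, so the choice of the vectors $\vec w$ matters. The estimator of Girard and Hutchinson~\cite{Girard,Hutchinson} draws them at random, while probing methods~\cite{FSS,TangSaad} derive them from a coloring of the graph of $A$. \emph{Stochastic probing} takes the supports from the coloring and the signs from coin flips; see~\cite{Aune} and the survey~\cite[Section~8.4]{EKN}.

This method was analyzed by Frommer, Rinelli and Schweitzer~\cite{FRS}. Their main theorem, \cite[Theorem~3.8]{FRS}, is a Bernstein-type tail bound that holds for every coloring and all sample sizes. They complement it with variance bounds under which the error is of order $\sqrt n$. The proof of the tail bound is a reduction to an inequality of Hanson--Wright type~\cite{HW} due to Cortinovis and Kressner~\cite{CK}. That inequality contains all of the difficulty and is proved by the entropy method. The simplest substitute known to us is due to Ziemann~\cite{Ziemann}, who exchanges the signs for Gaussian variables one by one and then analyzes the resulting Gaussian quadratic form through its eigenvalues.

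Here we show that the Gaussian stage can be dropped altogether. Averaging over one sign leads to a quadratic form in the remaining signs, whose matrix is a rank-one update. The update increases the trace, but the loss of a row and a column decreases the Frobenius norm by enough to pay for this. The result is an induction whose step consists of three displayed inequalities, and the theorem follows from it by Markov's inequality. Our contribution is this proof. The inequality for quadratic forms that it yields, including the improved constant, also follows from earlier work, as explained in Section~\ref{sec:other}.

\subsection{Outline}
Section~\ref{sec:review} defines the estimator and states the theorem of~\cite{FRS}. The complete proof is in Sections~\ref{subsec:lemma} and~\ref{subsec:tail}, and Section~\ref{subsec:apriori} derives the dependence of the error on $n$. Section~\ref{sec:other} compares the argument with earlier ones, and Section~\ref{sec:conclusions} concludes. None of our proofs depends on a cited result.

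\subsection{Notation}
We keep the notation of~\cite{FRS}. The entries of a matrix $M$ are $[M]_{ij}$, its principal submatrix on an index set $C$ is $[M]_C$, and $\Off(M)$ is $M$ with its diagonal set to zero. The symbol $\|\cdot\|_2$ stands for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The graph $\mathcal G(A)$ has nodes $1,\dots,n$ and an edge between $i\neq j$ whenever $[A]_{ij}\neq0$; distances in it are written $\dist(i,j)$. A \emph{Rademacher vector} has independent entries, each uniform on $\{-1,1\}$.

\section{Review of stochastic probing}\label{sec:review}
We first set up the estimator and then state the result to be proved.

\subsection{The estimator and its error}
Throughout, $A\in\R^{n\times n}$ is symmetric and $f$ is a real function defined on its spectrum $\sigma(A)$. We fix a \emph{distance-$d$ coloring} of $\mathcal G(A)$, that is, a partition $C_1,\dots,C_m$ of the nodes in which distinct nodes of the same set are at distance greater than $d$. We write $n_\ell=|C_\ell|$.

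\begin{definition}\label{def:estimator}
Let $\mathcal N=(N_1,\dots,N_m)$ be a tuple of positive integers. For $\ell=1,\dots,m$ and $s=1,\dots,N_\ell$, draw independent Rademacher vectors $\vec x_\ell^{(s)}$ indexed by $C_\ell$, and extend them by zeros to vectors $\vec w_\ell^{(s)}\in\R^n$. The \emph{stochastic probing estimator} is
\[
\T(f(A))=\sum_{\ell=1}^m\frac1{N_\ell}\sum_{s=1}^{N_\ell}(\vec w_\ell^{(s)})^Tf(A)\vec w_\ell^{(s)}.
\]
\end{definition}

Every sign has square $1$, so the diagonal entries of $f(A)$ contribute exactly $\tr(f(A))$ to this sum. With $M_\ell:=\Off([f(A)]_{C_\ell})$, the error is therefore
\begin{equation}\label{eq:error}
Z:=\T(f(A))-\tr(f(A))=\sum_{\ell=1}^m\sum_{s=1}^{N_\ell}\frac1{N_\ell}(\vec x_\ell^{(s)})^TM_\ell\,\vec x_\ell^{(s)}.
\end{equation}

\subsection{The known tail bound}
The size of $Z$ is governed by the two numbers
\begin{equation}\label{eq:eta}
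\eta_1:=\sum_{\ell=1}^m\frac{\|M_\ell\|_F^2}{N_\ell},\qquad
\eta_2:=\max_{1\leq\ell\leq m}\frac{\|M_\ell\|_2}{N_\ell}.
\end{equation}
If $\eta_1=0$, then $Z=0$ and the estimator is exact. In this case the right-hand sides of the tail bounds are to be read as $0$.

\begin{theorem}[Theorem~3.8 in~\cite{FRS}]\label{thm:FRS}
For every $\varepsilon>0$, the error~\eqref{eq:error} satisfies
\[
\prob(|Z|\geq\varepsilon)\leq2\exp\left(-\frac{\varepsilon^2}{8\eta_1+8\varepsilon\eta_2}\right).
\]
Consequently, this probability is at most $\delta\in(0,1)$ whenever $\eta_1+\varepsilon\eta_2\leq\varepsilon^2/(8\log\frac2\delta)$.
\end{theorem}

\begin{remark}
In~\cite{FRS}, $\eta_1$ is defined by~\eqref{eq:eta} and is also equated with the variance of $Z$, which is in fact $2\eta_1$; see~\eqref{eq:variance}. We work with the smaller of the two quantities, so both readings of the theorem are covered.
\end{remark}

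\section{An elementary analysis}\label{sec:analysis}
We bound the exponential moment of a single term of~\eqref{eq:error}, deduce the tail bound, and then estimate $\eta_1$ and $\eta_2$ a priori.

\subsection{Averaging out one sign}\label{subsec:lemma}
Comparing Taylor coefficients by means of $(2j)!\geq2^jj!$ gives the familiar inequality $\cosh s\leq e^{s^2/2}$. Applying it to one sign of a quadratic form creates nonnegative diagonal entries, even if there were none at the start. We therefore admit such entries in the induction hypothesis.

\begin{lemma}\label{lem:mgf}
Let $0\leq\lambda<\frac12$. Let $M\in\R^{k\times k}$ be symmetric with nonnegative diagonal entries, and suppose that $\vec u^TM\vec u\leq\lambda\|\vec u\|_2^2$ for all $\vec u\in\R^k$. Then a Rademacher vector $\vec x$ of length $k$ satisfies
\[
\log\E\big[e^{\vec x^TM\vec x}\big]\leq\tr(M)+\frac{\|M\|_F^2}{1-2\lambda}.
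\]
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$ we have $\vec x^TM\vec x=\tr(M)$. For $k>1$, split off the last coordinate and define $S$ by
\[
M=\begin{bmatrix}B&\vec v\\ \vec v^T&\alpha\end{bmatrix},\qquad
\vec x=\begin{bmatrix}\vec y\\ \xi\end{bmatrix},\qquad
S:=B+2\vec v\vec v^T.
\]
Averaging over the sign $\xi$ gives
\begin{equation}\label{eq:step1}
\E\big[e^{\vec x^TM\vec x}\big]
=e^\alpha\,\E\big[e^{\vec y^TB\vec y}\cosh(2\vec v^T\vec y)\big]
\leq e^\alpha\,\E\big[e^{\vec y^TS\vec y}\big].
\end{equation}
The matrix $S$ satisfies the hypotheses with the same $\lambda$. Indeed, its diagonal is nonnegative, and if $\vec u$ is obtained from an arbitrary $\vec z\in\R^{k-1}$ by appending the entry $2\vec v^T\vec z$, then
\begin{equation}\label{eq:step2}
\vec z^TS\vec z-\lambda\|\vec z\|_2^2
=\big(\vec u^TM\vec u-\lambda\|\vec u\|_2^2\big)-(2-4\lambda+4\alpha)(\vec v^T\vec z)^2\leq0.
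\end{equation}
In particular $\vec v^TS\vec v\leq\lambda\|\vec v\|_2^2$. Expanding $\|B\|_F^2=\|S-2\vec v\vec v^T\|_F^2$ thus yields
\begin{equation}\label{eq:step3}
\|M\|_F^2\geq\|B\|_F^2+2\|\vec v\|_2^2
\geq\|S\|_F^2-4\vec v^TS\vec v+2\|\vec v\|_2^2
\geq\|S\|_F^2+2(1-2\lambda)\|\vec v\|_2^2.
\end{equation}
Since $\alpha+\tr(S)=\tr(M)+2\|\vec v\|_2^2$, we conclude from~\eqref{eq:step1}, the induction hypothesis and~\eqref{eq:step3} that
\[
\log\E\big[e^{\vec x^TM\vec x}\big]
\leq\tr(M)+2\|\vec v\|_2^2+\frac{\|S\|_F^2}{1-2\lambda}
\leq\tr(M)+\frac{\|M\|_F^2}{1-2\lambda}.\qedhere
\]
\end{proof}

\begin{remark}
Two parts of this argument are borrowed. The conditional use of $\cosh s\leq e^{s^2/2}$ in~\eqref{eq:step1} is classical~\cite{Azuma}, and it is also the first step of Ziemann's proof~\cite{Ziemann}. The test vector in~\eqref{eq:step2} comes from the usual proof that Schur complements inherit semidefiniteness: for $\alpha=0$, the matrix $I-2S$ is the Schur complement of the last entry of $I-2M$. What we have not seen elsewhere is that the induction can be closed on the sign vectors themselves, by balancing the trace against the Frobenius norm through~\eqref{eq:step3}.
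\end{remark}

\subsection{Tail bound for the estimator}\label{subsec:tail}
The following result has twice the exponent of Theorem~\ref{thm:FRS} and hence implies both of its assertions.

\begin{theorem}\label{thm:main}
Let $A$ be symmetric, let $\T(f(A))$ be the estimator of Definition~\ref{def:estimator} for any distance-$d$ coloring and any sample sizes, and let $\eta_1,\eta_2$ be as in~\eqref{eq:eta}. Then, for every $\varepsilon>0$,
\[
\prob\big(|\T(f(A))-\tr(f(A))|\geq\varepsilon\big)\leq2\exp\left(-\frac{\varepsilon^2}{4\eta_1+4\varepsilon\eta_2}\right).
\]
Consequently, this probability is at most $\delta\in(0,1)$ whenever $\eta_1+\varepsilon\eta_2\leq\varepsilon^2/(4\log\frac2\delta)$.
\end{theorem}

\begin{proof}
We may assume $\eta_1>0$. As in the standard proof of Bernstein's inequality, put
\[
t:=\frac{\varepsilon}{2(\eta_1+\varepsilon\eta_2)},\qquad\text{so that}\qquad
1-2t\eta_2=\frac{\eta_1}{\eta_1+\varepsilon\eta_2}>0.
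\]
The matrices $\pm tM_\ell/N_\ell$ have zero diagonal and spectral norm at most $\lambda:=t\eta_2<\frac12$. We can therefore apply Lemma~\ref{lem:mgf} to each of the independent terms in~\eqref{eq:error}, which gives
\[
\log\E\big[e^{\pm tZ}\big]
\leq\sum_{\ell=1}^mN_\ell\,\frac{\|tM_\ell/N_\ell\|_F^2}{1-2t\eta_2}
=\frac{t^2\eta_1}{1-2t\eta_2}=\frac{t\varepsilon}2.
\]
By Markov's inequality, $\prob(\pm Z\geq\varepsilon)\leq e^{-t\varepsilon}\,\E[e^{\pm tZ}]\leq e^{-t\varepsilon/2}$. Adding the two tails proves the first assertion. The condition in the second assertion says that $2e^{-t\varepsilon/2}\leq\delta$.
\end{proof}

\subsection{A priori bounds and scaling with the dimension}\label{subsec:apriori}
The proof of the main theorem is now complete. It remains to see why the error is of order $\sqrt n$. For a Rademacher vector $\vec x$, the products $x_ix_j$ with $i<j$ have mean zero and are orthonormal. Hence $\vec x^TM_\ell\vec x=2\sum_{i<j}[M_\ell]_{ij}x_ix_j$ has mean zero, and its variance $V_\ell$ satisfies
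\begin{equation}\label{eq:variance}
V_\ell=2\|M_\ell\|_F^2,\qquad \E[Z^2]=\sum_{\ell=1}^m\frac{V_\ell}{N_\ell}=2\eta_1.
\end{equation}

Let $f$ be bounded on an interval $[a,b]\supset\sigma(A)$, and set $E_d:=\inf_p\sup_{x\in[a,b]}|f(x)-p(x)|$, where $p$ ranges over the polynomials of degree at most $d$. In~\cite[Proposition~3.10]{FRS}, the bound $V_\ell\leq4n_\ell E_d^2$ is proved under the assumption that all entries $[f(A)]_{ij}$ with $\dist(i,j)>d$ have the same sign. Estimating whole columns instead of single entries shortens the proof, halves the constant and removes the assumption.

\begin{proposition}\label{prop:apriori}
For every distance-$d$ coloring and every color $\ell$,
\[
V_\ell\leq2n_\ell E_d^2\qquad\text{and}\qquad\|M_\ell\|_2\leq2E_d.
\]
\end{proposition}

\begin{proof}
Let $p$ have degree at most $d$ and put $R=f(A)-p(A)$. Since $[p(A)]_{ij}=0$ for $\dist(i,j)>d$, we have $M_\ell=\Off([R]_{C_\ell})$. Each of the $n_\ell$ columns of $M_\ell$ therefore has norm at most $\|R\|_2$, and $V_\ell\leq2n_\ell\|R\|_2^2$. Moreover, both $[R]_{C_\ell}$ and its diagonal part have spectral norm at most $\|R\|_2$, so $\|M_\ell\|_2\leq2\|R\|_2$. Now use $\|R\|_2\leq\sup_{[a,b]}|f-p|$ and take the infimum over $p$.
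\end{proof}

If every color receives at least $N$ samples, then $\eta_1\leq nE_d^2/N$ and $\eta_2\leq2E_d/N$. From~\eqref{eq:variance} and Theorem~\ref{thm:main} we obtain
\begin{equation}\label{eq:sqrtn}
\E[|Z|]\leq E_d\sqrt{\frac{2n}N},\qquad
\prob(|Z|\geq\varepsilon)\leq2\exp\left(-\frac{N\varepsilon^2}{4nE_d^2+8\varepsilon E_d}\right).
\end{equation}
For fixed $f$, $d$ and $[a,b]$, the error is thus of order at most $\sqrt n$ on every graph.

\begin{remark}
The bounds~\eqref{eq:sqrtn} apply to $f(x)=|x|$, for which square root growth was observed in~\cite[Section~5.1]{FRS} but not covered by the analysis there. Subtracting a polynomial is the standard device in the study of probing~\cite{FRS,FSS}, and the Frobenius norm of such a remainder controls the variance of a different estimator in~\cite{RSV}. Proposition~\ref{prop:apriori} is a small variation on this device, and we claim no priority for it.
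\end{remark}

\begin{remark}
For completeness we also derive the two other variance bounds of~\cite[Proposition~3.9]{FRS}, following the counting argument of~\cite{FRS,FSS}. They assume $d\geq1$ and $|[f(A)]_{ij}|\leq cq^{\dist(i,j)}$ with $0<q<1$. Either $\mathcal G(A)$ is a regular $D$-dimensional lattice, colored by reducing each coordinate modulo $h=d+1$, or $A$ has bandwidth $\beta$ and the indices are colored modulo $h=d\beta+1$, in which case we put $D=1$. In both cases, every other node with the same color as $i$ has the form $j=i+h\vec z$ with $\vec z\in\mathbb Z^D\setminus\{0\}$, and $\dist(i,j)\geq d\|\vec z\|_1$. Counting by the number $k$ of nonzero entries and using $2^{k-1}\leq k!$, the number of $\vec z$ with $\|\vec z\|_1=\gamma\geq1$ is
\[
\sum_{k=1}^D2^k\binom Dk\binom{\gamma-1}{k-1}
\leq2D\sum_{k=1}^D\binom{D-1}{k-1}(\gamma-1)^{k-1}=2D\gamma^{D-1}.
\]
By~\eqref{eq:variance}, $V_\ell\leq4n_\ell c^2D\sum_{\gamma\geq1}\gamma^{D-1}q^{2d\gamma}$, which is the bound of~\cite{FRS} in both cases.
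\end{remark}

\section{Other proof techniques}\label{sec:other}
The earlier routes to Theorem~\ref{thm:FRS} also end with Markov's inequality. They differ from ours in how they bound $\E[e^{\vec x^TM\vec x}]$ for a symmetric matrix $M$ with zero diagonal, so this is the step to compare with Lemma~\ref{lem:mgf}.

The proof in~\cite{FRS} assembles all samples into one block diagonal matrix and quotes~\cite[Theorem~2]{CK} (Theorem~9 in the arXiv version). That theorem uses two logarithmic Sobolev inequalities, one for $\vec x^TM\vec x$ and one for $\|M\vec x\|_2^2$. An entropy inequality links the two, and the Herbst argument is applied twice. The proof of the Hanson--Wright inequality by Rudelson and Vershynin~\cite{RV} uses random decoupling followed by a comparison with Gaussian vectors, and it leaves the constants unspecified.

Ziemann's proof~\cite{Ziemann} is the closest to ours. Its zero-diagonal case, which suffices for Theorem~\ref{thm:FRS}, has the following steps.
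\begin{enumerate}
\item An induction over the coordinates applies the estimate in~\eqref{eq:step1} and then linearizes the new square with an auxiliary Gaussian variable. This replaces $\vec x$ by a standard Gaussian vector $\vec g$.
\item The spectral theorem and rotation invariance reduce $\vec g^TM\vec g$ to $\sum_i\mu_ig_i^2$, where the $\mu_i$ are the eigenvalues of $M$.
\item Gaussian integration gives the exponential moment $\prod_i(1-2\mu_i)^{-1/2}$.
\item A scalar estimate for $\log(1-2\mu)$ is summed over the eigenvalues, and the sums are identified with the trace and the squared Frobenius norm.
\end{enumerate}
Lemma~\ref{lem:mgf} keeps the induction and the estimate~\eqref{eq:step1}. The Gaussian linearization and all of steps (2)--(4) are replaced by the two expansions~\eqref{eq:step2} and~\eqref{eq:step3}. Every expectation in the proof is a finite average over the signs that the algorithm draws.

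The constant $4$ is not new at the level of quadratic forms. It results from combining step (1) with the Gaussian estimate in~\cite[Section~2.1]{CK}. It is also contained in a theorem of Sk\'orski~\cite{Skorski}, which treats arbitrary symmetric matrices and independent variables with $\E[X^2]=1$ and $\E[e^{sX}]\leq e^{s^2/2}$, by a longer argument based on tilting and Gaussian comparison. The results of~\cite{RV,Skorski,Ziemann} cover more distributions than Lemma~\ref{lem:mgf}, whose proof uses $\xi^2=1$. Theorem~\ref{thm:FRS} concerns Rademacher vectors only, so nothing is lost here.

\section{Conclusions \& Outlook}\label{sec:conclusions}
The tail bound of Frommer, Rinelli and Schweitzer follows, with twice its exponent, from one induction on the dimension and Markov's inequality. The square root growth of the error follows from a bound on the columns of $f(A)-p(A)$ and needs no assumption on the graph or on signs. The proof of Theorem~\ref{thm:main} used neither the distance property of the coloring nor the fact that $f(A)$ is a matrix function. It is therefore available for any symmetric matrix and any partition of its indices, including the one-color partition, which gives the Hutchinson estimator, and partitions that are cheaper to compute than distance-$d$ colorings.

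\end{document}
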